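# On the uniform convergence of gradient projection with column generation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a block gradient projection method with column generation for minimizing a smooth convex function over a product of unit simplices. The method starts from a vertex, visits the blocks in essentially cyclic order, and follows the projection arc to its first local minimizer. Its objective values converge to the optimum on every fixed problem. We prove that they converge uniformly in the number of columns if and only if the concave modulus of continuity $\omega$ of the gradient, measured from $\ell_1$ to $\ell_\infty$, satisfies Osgood's condition $\int_0^1du/\omega(u)=\infty$. For one block and every such modulus, we determine the worst-case error after $k$ iterations up to absolute constants. It is of order $1/\log k$ for Lipschitz gradients, and it does not tend to zero for any Hölder exponent below one. The lower bounds hold on network assignment problems with one origin/destination pair and $O(\log k)$ links.

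**Keywords:** Block coordinate descent; Column generation; Gradient projection; Lower bounds; Osgood condition

## 1. Introduction

This paper concerns the problem

$$\min f(x)\quad\text{s.t.}\quad x\in\mathcal F=\mathcal F_1\times\dots\times\mathcal F_L,\qquad \mathcal F_h=\Big\{x_{(h)}\in\mathbb R^{n_h}_+:\sum_i x_{(h),i}=1\Big\},\tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ is convex and continuously differentiable. In network assignment the variables, or columns, are path flows, and there are too many of them to list.

Cassioli, Di Lorenzo and Sciandrone [7] developed an inexact decomposition framework, IDA, for this situation. Each iteration updates one block over a *restriction* of its factor set. For (1), the restriction involves the positive variables and one variable of least partial derivative. Their convergence theory needs only a continuous gradient, but it uses compactness and the finiteness of the family of restrictions. Since $n_h$ is meant to be huge, one would like a guarantee that does not depend on $n_h$.

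For Lipschitz gradients, Frank–Wolfe steps give such a guarantee, with error $O(1/k)$ [8], and block versions have the same order [2,4]. Projected gradient steps are harder to control, because the Euclidean curvature of a restriction can grow with each new column. The closest results we know are those of Braun, Pokutta, Tu and Wright [5]. Their progress estimate for simplex gradient descent deteriorates with the number of active columns, which they bound through Carathéodory's theorem. Tsuji, Tanaka and Pokutta [12, Remark 3.1] point out that this estimate gives no dimension-free $O(1/k)$ guarantee, and use pairwise steps instead. These estimates do not show whether the loss is real, or whether it can prevent uniform convergence.

We settle these questions for gradient projection on the restrictions of [7], with the classical search that stops at the first local minimizer on the projection arc [10, Section 16.7]. We call this method Arc-IDA. Let $\omega$ be a concave modulus of continuity of $\nabla f$, as in Assumption 1 below, and define $r_k>0$ by

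$$\Phi_k(r_k)=1,\qquad\text{where}\quad \Phi_k(t)=\sum_{j=1}^k\frac1{\sqrt j}\,\omega^{-1}\!\Big(\frac t{\sqrt j}\Big).\tag{2}$$

For runs that start from a vertex we prove the following.

(i) With one block, the worst-case error after $k$ iterations, over all dimensions, lies between $r_k/2000$ and $64\,r_k$.

(ii) With any fixed number of blocks, visited in essentially cyclic order, convergence is uniform in the dimensions if and only if

$$\int_0^1\frac{du}{\omega(u)}=\infty.\tag{3}$$

(iii) The lower bound holds on a network with $O(\log k)$ links and separable nondecreasing costs, with a unique shortest path at each of the $k$ iterations.

Condition (3) is Osgood's uniqueness condition for ordinary differential equations [11]. It has no role in fixed dimension, where continuous differentiability is the usual hypothesis for gradient projection [3,6]. Nor is it needed by the two specific algorithms of [7] (Remark 1).

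Our example builds on the familiar zigzag of steepest descent [1]. It differs from Wolfe's jamming example [13], in which the boundary cuts the steps short. Here no step is stopped by a bound, and the steps shrink because columns accumulate.

Section 2 defines the method and Section 3 analyzes one step. Upper bounds are proved in Section 4. Section 5 gives the lower bound and the resulting characterization. Section 6 shows that, when the variables also have upper bounds, the restriction proposed in [7] can fail even in fixed dimension.

*Notation.* We write $\|\cdot\|$ for the Euclidean norm, $P_C$ for the Euclidean projection onto $C$, $e_i$ for a coordinate vector, and $f^\star$ for the optimal value. The gap of block $h$ is

$$G_h(x)=\max_{y\in\mathcal F_h}\nabla_{(h)}f(x)^T(x_{(h)}-y).$$

By convexity, $f(x)-f^\star\le\sum_hG_h(x)$.

## 2. A decomposition method based on the projection arc

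A *modulus* is a concave increasing bijection $\omega$ of $[0,\infty)$ onto itself.

**Assumption 1.** The function $f$ is convex, and $\|\nabla f(x)-\nabla f(y)\|_\infty\le\omega(\|x-y\|_1)$ for all $x,y\in\mathbb R^n$.

In a network, this bounds the change in a path cost in terms of the amount of rerouted flow. The number of paths does not enter. The next assumption is the block selection rule of [7].

**Assumption 2.** Every block is selected at least once in any $M+1$ consecutive iterations.

**Definition 1.** Given $x\in\mathcal F$, let $\pi_h(x)$ be an index minimizing $\nabla_{(h),i}f(x)$, and let $S_h(x)=\{i:x_{(h),i}>0\}\cup\{\pi_h(x)\}$. The restriction $\mathcal F_h(x)$ consists of the points of $\mathcal F_h$ supported in $S_h(x)$.

> **Algorithm 1: Arc-IDA**
>
> **Input:** a vertex $x^0$ of $\mathcal F$.
>
> For $k=0,1,\dots$:
> 1. Select a block $h=h^k$.
> 2. For $\tau\ge0$, let $x(\tau)$ be $x^k$ with block $h$ replaced by $P_{\mathcal F_h(x^k)}[x^k_{(h)}-\tau\nabla_{(h)}f(x^k)]$.
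> 3. Let $\tau^k\ge0$ be the largest number such that $f(x(\cdot))$ is strictly decreasing on $[0,\tau^k]$.
> 4. Set $x^{k+1}=x(\tau^k)$.

The arc is bounded and has finitely many affine pieces. It is therefore eventually constant, and $\tau^k$ is finite. Each iteration adds at most one column, so $|S_h(x^k)|\le k+2$.

**Definition 2.** Fix $\omega$, $L$ and $M\ge L-1$. The method *converges uniformly* if, for all $\varepsilon,R>0$, there is an integer $K$ with the following property. Every run satisfying Assumptions 1 and 2 and $f(x^0)-f^\star\le R$ has $f(x^K)-f^\star\le\varepsilon$, whatever the dimensions $n_1,\dots,n_L$.

Since $\omega^{-1}$ is convex and vanishes at zero, $q(p)=\omega^{-1}(p)/p$ is nondecreasing. Moreover,

$$\Phi_k(t)=t\sum_{j=1}^k\frac{q(t/\sqrt j)}j,\qquad \Phi_k(ct)\le c\,\Phi_k(t)\quad(0\le c\le1).\tag{4}$$

The numbers $r_k$ decrease from $r_1=\omega(1)$.

**Proposition 1.** *If (3) holds, then $\Phi_k(t)\to\infty$ for every $t>0$, and $r_k\to0$. Otherwise $\inf_kr_k>0$.*

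**Proof.** By the integral test and the substitution $p=t/\sqrt j$, the sequence $\Phi_k(t)$ is unbounded exactly when $\int_0^t\omega^{-1}(p)p^{-2}dp=\infty$. Tonelli's theorem gives

$$\int_0^t\frac{\omega^{-1}(p)}{p^2}\,dp=\int_0^{\omega^{-1}(t)}\Big(\frac1{\omega(u)}-\frac1t\Big)du,$$

which proves the first assertion. If (3) fails, then $\Phi_k(1)\le C$ for all $k$ and some $C\ge1$. By (4), $r_k\ge1/C$. □

## 3. The arc search mapping

The following estimate controls the progress made before the first local minimizer, however many times the arc bends.

**Proposition 2.** *Let Assumption 1 hold, and let $x^+$ result from one iteration on block $h$ at $x\in\mathcal F$. If $0<\theta\le G_h(x)$ and $s\ge|S_h(x)|$, then*

$$f(x)-f(x^+)\ge\min\Big\{\frac\theta4,\ p\,\omega^{-1}(p)\Big\},\qquad p=\frac\theta{6\sqrt s}.\tag{5}$$

**Proof.** We omit the block index and write $g$ for the partial gradient at $x$. For $i\in S(x)$,

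$$x_i(\tau)=\max\{0,\ x_i-\tau g_i+\mu(\tau)\},$$

where $\mu(\tau)$ makes the components sum to one.

Let $\tau>0$. If $\mu(\tau)\le\tau g_\pi$, then $x(\tau)\le x$ componentwise, so $x(\tau)=x$. This forces $g_i=g_\pi$ on the support of $x$, contrary to $G(x)>0$. Hence $\mu(\tau)>\tau g_\pi$, and $\pi$ belongs to the support $T$ of $x(\tau)$.

Inside an affine piece of the arc, $x_i'=\bar g-g_i$ for $i\in T$, where $\bar g$ is the mean of $g$ over $T$. The function $\sigma(\tau)=g^T(x-x(\tau))$ therefore satisfies $\sigma'=\|x'\|^2$. Also,

$$G(x)-\sigma(\tau)=\sum_{i\in T}x_i(\tau)(g_i-g_\pi)\le\max_{i\in T}(x'_\pi-x'_i)\le\sqrt2\,\|x'\|.$$

As long as $\sigma\le\theta/2$, we thus have $\|x'\|\ge\theta/3=2p\sqrt s$, and consequently

$$\|x'\|_1\le\sqrt s\,\|x'\|\le\frac{\sigma'}{2p}.\tag{6}$$

In particular, $\sigma$ reaches the value $\bar\sigma=\min\{\theta/2,\,2p\,\omega^{-1}(p)\}$ at a first time $\bar\tau$. Integrating (6) gives $\|x(\tau)-x\|_1\le\omega^{-1}(p)$ on $[0,\bar\tau]$. By Assumption 1 and (6), away from the breakpoints in this interval,

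$$\frac d{d\tau}f(x(\tau))\le-\sigma'+p\|x'\|_1\le-\frac{\sigma'}2<0.\tag{7}$$

The search cannot stop before $\bar\tau$, so it decreases $f$ by at least $\bar\sigma/2$. □

## 4. Upper bounds independent of the number of columns

### 4.1. A single block

**Proposition 3.** *Let $L=1$ and let Assumption 1 hold. Then Arc-IDA satisfies $f(x^k)-f^\star\le64\,r_k$ for all $k\ge1$.*

**Proof.** Put $t_j=(f(x^j)-f^\star)/8$. This sequence is nonincreasing, and we may suppose that $t_k>0$. The first iteration minimizes $f$ on the segment from $x^0$ to $e_\pi$, so

$$f(x^1)\le f(e_\pi)\le f(x^0)-G(x^0)+2\omega(2)\le f^\star+4\omega(1).$$

Hence $\omega^{-1}(t_1)\le1$, which gives $1/t_1\ge q(t_1)\ge q(t_k)$.

For $1\le j<k$, apply Proposition 2 at $x^j$ with $\theta=8t_j$ and $s=16(j+1)/9\ge j+2$. Then $p=t_j/\sqrt{j+1}$. Since $\omega^{-1}(p)\le1$, the second term in (5) is the smaller one, and $8(t_j-t_{j+1})\ge p^2q(p)$. Thus

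$$\frac1{t_{j+1}}-\frac1{t_j}\ge\frac{t_j-t_{j+1}}{t_j^2}\ge\frac{q(t_k/\sqrt{j+1})}{8(j+1)}.$$

Summing and using (4) yields $\Phi_k(t_k)\le8$. Therefore $\Phi_k(t_k/8)\le1$, that is, $t_k\le8r_k$. □

### 4.2. Several blocks

**Proposition 4.** *Under Assumptions 1 and 2, every run of Arc-IDA satisfies $f(x^k)\to f^\star$. If (3) holds, the method converges uniformly.*

**Proof.** We first show that an iteration with a small block gap changes the gradient little, by adapting the standard argument of [9, Theorem 2.1.5].

Suppose that $G_{h^j}(x^j)\le\theta$. The convex function $F(y)=f(y)-\nabla f(x^j)^Ty$ is minimized at $x^j$. Since only block $h^j$ changes and $f$ does not increase, $F(x^{j+1})-F(x^j)\le\theta$. Moving from $x^{j+1}$ by $u>0$ in the best signed coordinate direction gives

$$F(x^j)\le F(x^{j+1})-u\|\nabla F(x^{j+1})\|_\infty+u\,\omega(u).$$

With $u=\sqrt\theta$ we obtain

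$$\|\nabla f(x^{j+1})-\nabla f(x^j)\|_\infty\le\sqrt\theta+\omega(\sqrt\theta).\tag{8}$$

Given $\varepsilon>0$, choose $\theta>0$ such that

$$\theta+2M\big(\sqrt\theta+\omega(\sqrt\theta)\big)\le\varepsilon/L.$$

Suppose that $G_{h^j}(x^j)\le\theta$ for all $j=k,\dots,k+M$. Each block remains unchanged until its first selection in this window. By (8), $G_h(x^k)\le\varepsilon/L$ for every $h$, and so $f(x^k)-f^\star\le\varepsilon$.

Now divide the run into consecutive windows of $M+1$ iterations. Every window that starts with error above $\varepsilon$ contains an iteration with block gap above $\theta$. In the $i$th window the restrictions involve at most $i(M+2)$ variables. By Proposition 2, such a window decreases $f$ by at least

$$\min\Big\{\frac\theta4,\ \frac t{\sqrt i}\,\omega^{-1}\!\Big(\frac t{\sqrt i}\Big)\Big\},\qquad t=\frac\theta{6\sqrt{M+2}}.$$

Under (3), these numbers have infinite sum by Proposition 1. Their sum exceeds $R$ after a number of windows independent of the dimensions, which proves uniform convergence.

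On a fixed problem we may instead take $s=n$ in (5). Each such window then gives a fixed positive decrease, for any modulus. □

**Remark 1.** For the algorithms GP-IDA and FW-IDA of [7], with fixed line search parameters, the same proof gives uniform convergence for every modulus. It suffices to check that a block gap above $\theta$ yields a decrease bounded away from zero, independently of the dimension.

In GP-IDA the direction $d$ minimizes $g^Td+\|d\|^2/2$ over the restriction. Comparison with multiples of $e_\pi-x$ gives $-g^Td\ge\min\{\theta/2,\theta^2/4\}$. A step $\alpha$ passes the Armijo test whenever $4\omega(2\alpha)\le-g^Td$, so the step and the decrease are both bounded below.

In FW-IDA, the quadratic test with constant $\gamma$ is passed whenever $2\omega(2\alpha)+2\gamma\alpha\le\theta$, so the accepted step is bounded below. Put $u=\|\alpha d\|_1$. Since $\|d\|\ge\|d\|_1/2$ for this direction, the decrease is at least $\max\{\gamma u^2/4,\ \alpha\theta-u\,\omega(u)\}$, which is bounded away from zero.

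## 5. Lower bounds on network assignment problems

### 5.1. Three auxiliary sequences

Set $X_2=1/2$ and, for $j\ge2$,

$$Y_j=\frac{2j-1}{j^2X_j},\qquad Z_j=\frac{2j-2}{2j-1}X_j,\qquad X_{j+1}=Z_j+\frac1{j(j+1)}.\tag{9}$$

These sequences will describe the path costs along the run. They do not depend on $\omega$, which allows one construction to cover all moduli.

**Proposition 5.** *For every $j\ge2$:*

(a) $1/\sqrt{2j}\le X_j\le1/2$ *and* $X_j+1/j\le2/\sqrt j$;

(b) $1/\sqrt{2j}\le Y_j\le3/\sqrt j$;

(c) $Y_j-1/j>Y_{j+1}-1/(j+1)>0$.

**Proof.** (a) The first two bounds hold for $j=2$, and $X_{j+1}$ is an increasing function of $X_j$. The upper bound propagates because $j(j+1)\ge4j-2$. For the lower bound, put $X=1/\sqrt{2j}$. Since $3jX\le4j-2$,

$$\frac{2j-2}{2j-1}X+\frac1{j(j+1)}\ge\Big(1-\frac1{2j+2}\Big)X\ge\frac1{\sqrt{2j+2}}.$$

Next let $H_j=X_j+1/j+1/(j-1)$. Substitution in (9) shows that $H_2=2$ and

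$$H_{j+1}=\frac{2j-2}{2j-1}H_j\le\sqrt{\frac{j-1}j}\,H_j.$$

Hence $X_j+1/j\le2/\sqrt{j-1}-1/(j-1)\le2/\sqrt j$.

(b) This follows from (a) and $3/(2j)\le X_jY_j\le2/j$.

(c) Positivity follows from $X_j\le1/2$. Put $\kappa=1/(j(j+1))$. We have $Y_j=2(j-1)/(j^2Z_j)$ and $X_{j+1}/Z_j\ge1+2\kappa$. Therefore

$$X_{j+1}(Y_j-Y_{j+1})\ge\frac{2(j-1)}{j^2}(1+2\kappa)-\frac{2j+1}{(j+1)^2}=\kappa\,\frac{j^3+2j^2-2j-4}{j^3+j^2}>\frac\kappa2.$$

Since $X_{j+1}\le1/2$, this gives $Y_j-Y_{j+1}>\kappa$. □

### 5.2. The network and the trajectory

Fix $k\ge1$ and set

$$\varepsilon=r_k/216,\qquad m=\lceil\log_2(k+1)\rceil,\qquad \psi(z)=\operatorname{sign}(z)\,\omega(|z|).$$

One unit of flow travels from an origin to a destination through the following links.

- Two links join the origin to nodes $A$ and $B$. Each has cost $\omega(1)+\frac12\psi(y-\frac12)$ at flow $y$.
- A *toll link* of constant cost $\varepsilon$ joins $A$ to the destination.
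- Each of $A$ and $B$ is joined to the destination by its own chain of $m$ pairs of parallel links. For now these links have zero cost.

There are $4m+3$ links, one toll path, and $2^m$ *free paths* through each of $A$ and $B$.

Let $f_0$ be the usual assignment objective, the sum of the integrals of the link costs. Its partial derivatives are the path costs. It satisfies Assumption 1 because $|\psi(z)-\psi(\tilde z)|\le2\omega(|z-\tilde z|)$.

Let $\frac12+z$ be the flow through $A$ and let $v$ be the toll flow. On the feasible set,

$$f_0(x)-f_0^\star=\int_0^{|z|}\omega(u)\,du+\varepsilon v.\tag{10}$$

Put $p=\psi(z)$. Up to a common term, the toll path costs $p+\varepsilon$, a free path through $A$ costs $p$, and a path through $B$ costs $0$. The shortest paths are thus the free paths through $A$ if $p<0$, and the paths through $B$ if $p>0$.

**Proposition 6.** *Run Arc-IDA on $f_0$ from the vertex $v=1$, breaking ties in favor of unused paths. Each of the first $2k-1$ iterations adds a path, drops none, and leaves $v\ge1/4$. New paths are requested alternately through $B$ and through $A$. Between two consecutive requests on one side, the flow strictly increases on every free path already generated on that side.*

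**Proof.** We first compute the points obtained by ignoring nonnegativity and adding one path alternately through $B$ and through $A$. We then verify that these are the iterates.

*One step.* Suppose that the restriction contains $a$ paths through $A$, including the toll path, and $b$ paths through $B$. Put

$$\rho=\frac{ab}{a+b},\qquad t=p+\frac\varepsilon a.$$

Projection onto the affine hull of the restriction gives the direction $d_i=\bar g-g_i$, where $\bar g$ is the mean cost of these paths. A step $\tau$ along $d$ changes $z$ by $\Delta z=-\tau\rho t$. The changes in the individual flows are

$$-\frac{\Delta z}b\ \ (\text{through }B),\qquad \frac{\Delta z+\tau\varepsilon}a\ \ (\text{free, through }A),\qquad \frac{\Delta z+\tau\varepsilon}a-\tau\varepsilon\ \ (\text{toll}).\tag{11}$$

By (10), the derivative of $f_0$ along this line is

$$-\rho t\Big(\psi(z+\Delta z)+\frac\varepsilon a\Big)-\varepsilon^2\Big(1-\frac1a\Big).$$

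If $t\ne0$, it is negative at $\tau=0$ and strictly increasing. It vanishes when the new value $p^+$ of $p$ satisfies

$$\rho\Big(p+\frac\varepsilon a\Big)\Big(p^++\frac\varepsilon a\Big)=-\varepsilon^2\Big(1-\frac1a\Big).\tag{12}$$

*The sequence of costs.* The first step has $(a,b)=(1,1)$. It starts at $z=1/2$ and ends at $p=-\varepsilon=-\varepsilon(X_2+1/2)$.

For $j=2,\dots,k$, let *cycle $j$* consist of the steps with $(a,b)=(j,j-1)$ and $(a,b)=(j,j)$. By (9), (12) and induction, $p$ takes the following values in cycle $j$:

$$-\varepsilon\Big(X_j+\frac1j\Big),\qquad \varepsilon\Big(Y_j-\frac1j\Big),\qquad -\varepsilon\Big(Z_j+\frac1j\Big)=-\varepsilon\Big(X_{j+1}+\frac1{j+1}\Big).\tag{13}$$

The signs alternate by Proposition 5, so each added path is a shortest path.

*The free paths.* Both steps of cycle $j$ have $a=j$. The first increases $z$. The two together also increase $z$, because $Z_j<X_j$. By (11), every free path through $A$ in the restriction has more flow after either step than at the start of the cycle.

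For $B$, consider the consecutive steps $(j,j)$ and $(j+1,j)$, which both have $b=j$. The first decreases $z$. The two together also decrease $z$: for $j\ge2$ this is Proposition 5(c), and for $j=1$ it follows from the bound on $|z|$ below. By (11), every path through $B$ in the restriction has more flow after either step than before the pair.

*The toll path.* Put $\zeta_j=\omega^{-1}(3\varepsilon/\sqrt j)$. By (4),

$$\sum_{j=1}^k\frac{\zeta_j}{\sqrt j}=\Phi_k(r_k/72)\le\frac1{72}.$$

Proposition 5 and (13) give $|z|\le\zeta_j\le\zeta_1<1/2$ throughout cycle $j$. In both of its steps, $\rho\ge j/3$ and $|t|\ge\varepsilon/\sqrt{2j}$. Each step therefore satisfies

$$\tau\varepsilon=\frac{\varepsilon|\Delta z|}{\rho|t|}\le\frac{6\sqrt2\,\zeta_j}{\sqrt j}\le\frac{9\zeta_j}{\sqrt j}.$$

After the first step, $v=1/2-\omega^{-1}(\varepsilon)\ge1/2-\zeta_1$. By (11), the toll flow subsequently changes like a free flow through $A$, apart from the terms $-\tau\varepsilon$. The cumulative change of that free flow is positive. At every computed point, therefore,

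$$v\ge\frac12-\zeta_1-18\sum_{j=2}^k\frac{\zeta_j}{\sqrt j}\ge\frac14.$$

*Conclusion.* Each line minimizer is positive in all variables of its restriction. The line is thus feasible up to this minimizer and slightly beyond it. On that interval, projection onto the restriction coincides with projection onto its affine hull. The arc search stops exactly at the computed point. □

### 5.3. Removing the ties

**Proposition 7.** *For every modulus $\omega$ and every $k\ge1$, there is an assignment problem with one origin/destination pair, unit demand and $4\lceil\log_2(k+1)\rceil+3$ links with the following properties. The link costs are separable, continuous, nondecreasing and nonnegative on $[0,1]$, and Assumption 1 holds. From a vertex with error at most $\omega(1)$, Arc-IDA meets a unique shortest path in each of its first $k$ iterations. The iterate $x^k$ uses $k+1$ paths, and*

$$f(x^k)-f^\star\ge r_k/2000.$$

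**Proof.** We treat each chain separately. List its paths as $R_1,R_2,\dots$, with $R_1$ and $R_2$ having no link in common, and let the run of Proposition 6 generate them in this order.

Let $y_e^i$ be the flow on chain link $e$ when the $i$th path on that side is requested. Every link belongs to $R_1$ or $R_2$. By Proposition 6, $y_e^i$ is therefore strictly increasing in $i$, except that $y_e^1=y_e^2=0$ for $e\in R_2$. Define

$$c_e(y_e^i)=\begin{cases}3,& e\in R_2,\ i=2,\\ 2i,& e\in R_i,\ i\ne2,\\ 2i+1,& e\notin R_i.\end{cases}$$

These values are consistent and nondecreasing in the flow. Interpolate them linearly and extend them by constants. For the costs $c_e$, the path $R_i$ is the unique shortest path of the chain at the $i$th request, and also at all nearby flows.

Give the chain links the costs $\eta c_e$, with $\eta>0$, and call the resulting objective $f_\eta$. We claim that, as $\eta\to0$, its first $k$ iterates converge to those of Proposition 6 and eventually have the same supports.

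Assume this for one iterate. Since $p\ne0$ at the limit point, the unique shortest path for small $\eta$ is the prescribed one. The restriction is then the same, and the direction $\bar g-g_i$ converges. Both objectives are strictly convex along their respective lines, so the line minimizers converge. The limiting minimizer is positive in all variables of the restriction, and hence so is the perturbed one. As in Proposition 6, it is the point returned by the arc search. The claim follows by induction.

By (10),

$$\lim_{\eta\to0}\big(f_\eta(x^k)-f_\eta^\star\big)\ge\varepsilon/4=r_k/864.$$

The functions $c_e$ are bounded and Lipschitz, while $\omega(u)\ge\omega(1)\min\{u,1\}$. For small $\eta$, the function $f=f_\eta/2$ therefore satisfies Assumption 1. Scaling the objective does not change the iterates, and $1/1728>1/2000$. Finally, (10) bounds the initial error by $(\omega(1)/2+\varepsilon)/2+O(\eta)\le\omega(1)$. □

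Each step in this example is an exact line minimization along the negative gradient projected onto the affine hull of the restriction. The lower bound thus also applies to the method defined by that step. The tie-breaking costs have $O(k)$ breakpoints, so it is the number of links, and not the length of the input, that is logarithmic in $k$.

### 5.4. The characterization

For $L=1$, let $E_k(\omega)$ be the supremum of $f(x^k)-f^\star$ over all dimensions, all functions satisfying Assumption 1, and all runs of Arc-IDA.

**Proposition 8.** *For every modulus $\omega$ and every $k\ge1$,*

$$r_k/2000\le E_k(\omega)\le64\,r_k.$$

*For all $L\ge1$ and $M\ge L-1$, Arc-IDA converges uniformly if and only if $\omega$ satisfies (3).*

**Proof.** The bounds are Propositions 3 and 7, and the sufficiency of (3) is Proposition 4. If (3) fails, Propositions 1 and 7 give problems with bounded initial error whose errors at iteration $k$ stay bounded away from zero. For $L>1$, add blocks consisting of a single variable, on which the iterations have no effect. □

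Evaluating (2) gives the following cases. Here $\zeta$ is the Riemann zeta function, and the logarithmic moduli are specified near zero.

| Modulus $\omega(u)$ | Behavior of $r_k$ |
|---|---|
| $\Lambda u$ | $\Lambda/(1+\frac12+\dots+\frac1k)$ |
| $u\log^\beta(1/u)$, $0<\beta<1$ | $\Theta((\log k)^{\beta-1})$ |
| $u\log(1/u)$ | $\Theta(1/\log\log k)$ |
| $u\log^\beta(1/u)$, $\beta>1$ | positive limit |
| $u^\nu$, $0<\nu<1$ | limit $\zeta\big(\frac{1+\nu}{2\nu}\big)^{-\nu}>0$ |

With a $\Lambda$-Lipschitz gradient and one block, Arc-IDA therefore needs $\exp(\Theta(\Lambda/\varepsilon))$ iterations in the worst case as $\varepsilon\to0$. The Frank–Wolfe method needs $O(\Lambda/\varepsilon)$, with the same number of shortest path computations per iteration.

The lower bounds use the exact stopping rule and the retention of all positive columns. We do not claim them for the Armijo rule along the arc [3], or for methods that prune their columns as in [5].

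## 6. Problems with upper bounds on the variables

For one equality constraint and box constraints, [7, (43)–(44)] forms the restriction from the maximal violating pair and all variables strictly between their bounds. Proposition 8 of [7] states that this choice satisfies the assumptions of its convergence theory. The following example shows that this statement needs correction.

**Proposition 9.** *With this restriction and Armijo parameters $\lambda\ge1$, $\delta=1/2$ and $0<\gamma\le1/8$, GP-IDA can converge to a noncritical point of a convex quadratic problem in six variables.*

**Proof.** On $\{x\in[0,1]^6:\sum_ix_i=3\}$, minimize

$$f(x)=-2x_1+2x_2-x_3+x_4+\tfrac74\big[(x_5-\tfrac12)^2+(x_6-\tfrac12)^2\big].$$

Consider a point $x=(1-u,\,u,\,0,\,1,\,\frac12+y,\,\frac12-y)$ with $0<u\le y^2\le1/25$. The maximal violating pair is $(1,2)$, so the working set is $\{1,2,5,6\}$. The direction is $d=(u,-u,0,0,-\frac72y,\frac72y)$, and its largest feasible step is one. We have

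$$f(x+d)-f(x)=-4u+\tfrac{147}8y^2>0,$$

$$f(x+\tfrac12d)-f(x)=-2u-\tfrac{49}{32}y^2\le-\gamma\big(2u+\tfrac{49}4y^2\big)=\tfrac\gamma2\nabla f(x)^Td.$$

The accepted step is $1/2$. It replaces $(u,y)$ by $(u/2,-3y/4)$, which preserves the conditions on $u$ and $y$. The iterates converge to $(1,0,0,1,\frac12,\frac12)$, where the feasible direction $e_3-e_4$ has derivative $-2$. □

Inequality (45) of [7] requires the selected pair to remain movable at the limit point, whereas here both of its variables reach their bounds. The example does not affect the simplex restriction used in the network experiments of [7].
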